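# The Exact Price of One-Round Distributed Robust Regression under Arbitrary Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for the distributed Maximum Correntropy Criterion (MCC) assume that the sample is split at random. This work determines what can be achieved when the split is arbitrary. For linear regression with Gaussian inputs in dimension $d$ and heavy-tailed noise, we find the exact asymptotic minimax risk of all one-round methods with messages of $d^b$ bits, polynomially fewer than the sample size. The constant is a step function of $b$, given by a polynomial Fisher information. A Gauss–Markov theorem follows: for strong signals and noise with finite variance but infinite fourth moment, no such method improves on least squares. A second round with short messages restores the full benefit of MCC. In a kernel model with infinite noise variance, one round loses a power of the sample size, while two rounds attain the minimax rate.

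**Keywords:** correntropy; distributed method; arbitrary splitting; robustness; minimax lower bound

## 1. Introduction

Divide-and-conquer methods are attractive because the machines communicate only once. Each machine compresses its data into a short message, usually a local estimator, and a server combines the messages. Optimal rates have been proved in this way for kernel ridge regression [1], gradient descent [2] and minimum error entropy [3]. These results treat each local data set as a random sample of the population. Stored data often violate this assumption, since the place where a record is kept may depend on its input and its response.

Least squares is unaffected by this difficulty, because it depends on the data only through the sums $\sum x_ix_i^\top$ and $\sum y_ix_i$. Under heavy-tailed noise, however, one prefers a robust method such as MCC [4,5]. Given a scaling parameter $\sigma>0$, the loss induced by correntropy is

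$$\phi_\sigma(u)=\sigma^2\left(1-\exp\left\{-\frac{u^2}{2\sigma^2}\right\}\right).$$

For a kernel $K$ and a sample $D=\{(x_i,y_i)\}_{i=1}^N$, a gradient step for this loss is

$$f\mapsto f-\frac{\eta}{N}\sum_{i=1}^N\phi_\sigma'(f(x_i)-y_i)K_{x_i}.\tag{1}$$

Xie, Hu, Wang and Wang [6] proved that running (1) locally and averaging is rate optimal when $\sigma$ is large and the split is uniformly random. They left open how to obtain optimal performance under other splitting mechanisms. We study this question for all splits and all algorithms.

**Definition 1.** *A one-round protocol with $m$ machines, $2\le m\le N$, and budget $B$ works as follows.*

1. *The i.i.d. sample $D$ is partitioned into $D_1,\dots,D_m$ by an unknown, possibly random rule. The rule may depend on $D$ and on the underlying distribution.*
2. *Machine $j$ sees the unordered set $D_j$ and sends $B$ bits to the server.*
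3. *The server computes an estimator from the messages.*

*All parties share a random seed, independent of $D$ and of the split. In a two-round protocol, the server broadcasts $B$ bits after step 2, and each machine then sends $B$ further bits.*

The next section gives the exact minimax risk of such protocols. It shows that a single round can remove the whole advantage of robust estimation over least squares.

## 2. Assumptions and Main Results

We first take the linear kernel and the model

$$Y=\langle w,X\rangle+e,\qquad X\sim N(0,I_d),\qquad |w|\le R,\tag{2}$$

where $|\cdot|$ is the Euclidean norm. The noise $e$ is independent of $X$ and has a known, positive, continuously differentiable density $q$. With $\ell=-q'/q$, we assume

$$\mathcal I:=\mathbb E\,\ell(e)^2<\infty,\qquad \lim_{|u|\to\infty}\frac{\log q(u)}{u^2}=0.\tag{3}$$

The second condition says that the tails are heavier than Gaussian. It covers logistic, Student and Cauchy noise, and Gaussian noise contaminated by any of these.

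The squared $L^2_{\rho_{\mathcal X}}$ error of $\langle\hat w,\cdot\rangle$ is $|\hat w-w|^2$. For $t=1,2$, define

$$\mathcal R_t=\inf_{t\text{-round protocols}}\ \sup_{|w|\le R}\ \sup_{\text{splits}}\ \mathbb E|\hat w-w|^2 .$$

The answer involves a one-dimensional quantity. For $\tau>0$, let $Z\sim N(0,1)$ be independent of $e$ and put $Y_\tau=\tau Z+e$. Let $\mathcal V_k(\tau)$ be the space of square-integrable variables $\psi=\sum_{j=0}^kZ^jg_j(Y_\tau)$ with measurable $g_j$. Set

$$\mathcal J_k(\tau)=\sup_{0\ne\psi\in\mathcal V_k(\tau)}\frac{(\mathbb E[\psi\,\ell(e)])^2}{\mathbb E\psi^2}.\tag{4}$$

**Theorem 1.** *Assume (2) and (3). Fix $R>0$, $\nu>2$, an integer $k\ge0$ and $k+1<b<\min\{k+2,\nu\}$. If $d\to\infty$, $N=d^{\nu+o(1)}$ and $B=\lfloor d^b\rfloor$, then*

$$\frac Nd\,\mathcal R_1\longrightarrow\frac1{\mathcal J_k(R)}.$$

*Moreover, $0<\mathcal J_k(R)<\mathcal I$ for every $k$, and $\mathcal J_k(R)\uparrow\mathcal I$ as $k\to\infty$.*

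**Remark 1.** *Each factor $d$ in the message length buys one polynomial degree in (4), and no degree reaches the pooled-data constant $1/\mathcal I$. The lower bound holds even if all machines but one send their entire data. Theorem 1 also holds when the subsets must have equal sizes, provided that $m$ divides $N$ and $m=d^{\mu+o(1)}$ with $0<\mu<\min\{k+2,\nu\}-b$.*

Let $\mathcal I_k$ be the supremum in (4) over square-integrable polynomials in $e$ of degree at most $k$. This is Kagan's polynomial Fisher information [7].

**Corollary 1.** *The constant in Theorem 1 has the following properties.*

*(a) $1/\mathcal J_0(R)\ge R^2+1/\mathcal I$.*

*(b) $\mathcal J_k(R)\to\mathcal I_k$ as $R\to\infty$. In particular, suppose that $\mathbb Ee^2<\infty$, and that either $k=1$, or $k\ge1$ and $\mathbb Ee^4=\infty$. Then*

$$\lim_{R\to\infty}\lim_{d\to\infty}\frac Nd\,\mathcal R_1=\operatorname{Var}(e).$$

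*(c) If $q(u)\asymp(1+|u|)^{-1-\alpha}$ with $0<\alpha<2$, then for each $k\ge1$, $1/\mathcal J_k(R)\asymp R^{2-\alpha}$ as $R\to\infty$.*

Part (a) is Stam's inequality [8]. Through Theorem 1, it limits every method that transmits local estimators with $O(\log N)$ bits per coordinate, whatever the base algorithm and the aggregation rule.

Part (b) is a Gauss–Markov theorem for distributed learning. For centered noise, least squares has risk $\operatorname{Var}(e)\,d/(N-d-1)$. So when $\mathbb Ee^4=\infty$, it is optimal in this double limit among all one-round protocols with $N^{1-\delta}$ bits, for any $\delta>0$.

A second round removes the obstruction.

**Theorem 2.** *Assume (2) and (3), let $N=d^{\nu+o(1)}$ with $\nu>2$, and let $B\ge Cd\log N$ for a sufficiently large constant $C$. Then $(N/d)\mathcal R_2\to1/\mathcal I$. If $\mathbb E\phi_\sigma''(e)>0$, a protocol whose second round is one MCC step (1) has risk at most*

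$$(V(\sigma)+o(1))\frac dN,\qquad V(\sigma)=\frac{\mathbb E\phi_\sigma'(e)^2}{(\mathbb E\phi_\sigma''(e))^2},$$

*uniformly over $|w|\le R$ and over all splits.*

For Student noise with three degrees of freedom and $k\ge1$, the one-round constant tends to $3$ as $R\to\infty$, while the two-round constant is $3/2$. For standard Cauchy noise, the first is of order $R$ and the second is $2$.

In nonparametric regression the gap reaches the exponent of the rate. Let $X=(X^{(1)},X^{(2)},\dots)$ have independent $N(0,1)$ coordinates, and let

$$K(x,x')=\sum_{l\ge1}l^{-1/s}x^{(l)}x'^{(l)},\qquad0<s<1 .$$

The integral operator $L_K$ has nonzero eigenvalues $l^{-1/s}$, so the capacity condition $\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)\le C\lambda^{-s}$ holds. For $r>1/2$, consider

$$Y=f_\rho(X)+\omega e,\qquad f_\rho=L_K^rh_\rho,\quad\|h_\rho\|_{L^2_{\rho_{\mathcal X}}}\le1,\qquad\omega=N^{-a}.\tag{5}$$

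**Theorem 3.** *In model (5), let $0<a\le1/8$ and $(1+2a)s/(2r+s)<1/2$. Suppose that $q\in C^2$, $|q'|+|q''|\le Cq$ and $q(u)\asymp(1+|u|)^{-1-\alpha}$ with $0<\alpha<2$. Put $\mathcal E_N=(\omega^2/N)^{2r/(2r+s)}$. The worst-case mean squared $L^2_{\rho_{\mathcal X}}$ error satisfies the following.*

*(a) A two-round MCC protocol with $\sigma\asymp\omega$ and $B=O((N/\omega^2)^{s/(2r+s)}\log N)$ has error $O(\mathcal E_N)$. This is the minimax rate for pooled data.*

*(b) For each $\delta>0$ there is $c>0$ such that, for large $N$, every one-round protocol with $B\le N^{1-\delta}$ has error at least $N^c\mathcal E_N$.*

## 3. Discussion and Conclusions

The analysis in [6] uses bounded responses, a random split and a polynomially growing $\sigma$. Meng, Mao and Guo [9] allow more machines and add communication rounds, under the same three conditions. Our results concern noise that may have no mean, and they bound all protocols. They also give a sense in which a large scaling parameter is unavoidable. In Corollary 1(c), one has $V(\sigma)\asymp\sigma^{2-\alpha}$ for large $\sigma$. Thus the best one-round method performs like MCC with $\sigma$ at the scale of the signal, whereas two rounds permit $\sigma$ at the scale of the noise.

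The statistical communication lower bounds in [10,11] concern machines holding independent samples from the model. The bounds for arbitrary local objectives or data in [12,13] concern the solution of a prescribed optimization problem on worst-case inputs. The same distinction applies to the subspace sketch bounds of Li, Wang and Woodruff [14], where polynomial losses are also the exceptionally compressible ones. In our setting the pooled sample is i.i.d. from a known family, and the server may use any estimator. To our knowledge, the exact risk in this setting was not known.

Several ingredients come from earlier work. Polynomial approximate sufficient statistics were proposed for distributed inference by Huggins, Adams and Broderick [15], and Theorem 1 shows that summaries of this type are optimal here. One-step estimation is classical [16] and has been combined with pilot sampling for non-randomly distributed data [17]. Our pilot uses Brillinger's observation on Gaussian inputs [18]. Theorem 2 adapts these ideas and serves as a benchmark.

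The lower bound uses the van Trees argument [19] and a variant of the Fisher information bound of Barnes, Han and Özgür [11]. It also uses moment matching along hidden directions, as in [20]. The new step is the split itself. One machine receives data that are independent of $w$ but perturbed in many directions. The remaining data reveal which direction matters, but confound its perturbation with $w$.

Several questions remain. First, we do not determine the constant at integer $b$ or the best exponent $c$ in Theorem 3. Second, (3) excludes finite Gaussian mixtures. Third, our upper bounds use the Gaussian design and knowledge of $q$. Finally, Theorem 3 has an unbounded kernel and a vanishing noise level, and it would be interesting to know which bounded kernels show the same gap.

## 4. Proofs of Main Results

We write $\gamma$ and $\gamma_d$ for the standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector. Positive constants $C,c$ do not depend on $d$ or $N$ and may change between lines. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Note that $q$ is bounded, since $\int|q'|\le\sqrt{\mathcal I}$.

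### 4.1. Preliminaries

Let $\mathcal H_k$ consist of the functions $H\in C_c^1(\mathbb R^2)$ satisfying $\int H(z,y)z^j\gamma(z)\,dz=0$ for all $y$ and $0\le j\le k$. Define

$$\Delta(H,\tau)=\left\|\ell(e)-\frac{H(Z,Y_\tau)}{q(e)}\right\|_2 .$$

**Lemma 1.** *We have $\mathcal J_k(\tau)=\inf_{H\in\mathcal H_k}\Delta(H,\tau)^2$. The supremum in (4) may be restricted to $g_j\in C_c^\infty$, and for such $\psi=\psi(z,y)$,*

$$\mathbb E[\psi\,\ell(e)]=\mathbb E\,\partial_y\psi=\tau^{-1}\mathbb E[Z\psi-\partial_z\psi].\tag{6}$$

*Also, $0<\mathcal J_k(\tau)<\mathcal I$ and $\mathcal J_k(\tau)\uparrow\mathcal I$ as $k\to\infty$.*

**Proof.** The density $\gamma(z)q(y-\tau z)$ of $(Z,Y_\tau)$ is positive and continuous. So every square-integrable $\psi$ is locally integrable, and $\mathbb E[\psi H/q(e)]=\iint\psi H\gamma\,dz\,dy$. This vanishes for $\psi\in\mathcal V_k(\tau)$ and $H\in\mathcal H_k$.

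Conversely, suppose it vanishes for all $H\in\mathcal H_k$. Taking $H=\gamma^{-1}\partial_z^{k+1}F$ with $F\in C_c^\infty(\mathbb R^2)$ gives $\partial_z^{k+1}\psi=0$ in distributions, so $\psi\in\mathcal V_k(\tau)$. Hence $\mathcal V_k(\tau)=\{H/q(e):H\in\mathcal H_k\}^\perp$. The first claim follows because $\mathcal J_k(\tau)$ is the squared norm of the projection of $\ell(e)$ onto this space.

Any $\psi\in\mathcal V_k(\tau)$ is the $L^2$ limit of $\psi\mathbf 1\{|y|\le T\}$ as $T\to\infty$. Uniformly in $|y|\le T$, the $L^2(\gamma(z)q(y-\tau z)dz)$ norm of a polynomial of degree at most $k$ is equivalent to the norm of its coefficients. It therefore suffices to approximate each $g_j$ in $L^2[-T,T]$ by functions in $C_c^\infty(-T,T)$. Identity (6) follows by integrating by parts in $e$ and in $Z$.

The choice $\psi=\tanh Y_\tau$ shows that $\mathcal J_k(\tau)>0$. If $\mathcal J_k(\tau)=\mathcal I$, then $\ell(e)\in\mathcal V_k(\tau)$, so $\log q$ is a polynomial. By (3) its degree is at most one, which is impossible for a density on $\mathbb R$.

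Finally, suppose $\psi$ is orthogonal to every $\mathcal V_k(\tau)$. Then $\mathbb E[\psi Z^j\mid Y_\tau]=0$ for all $j$. The conditional law of $Z$ has Gaussian tails, so polynomials are dense in its $L^2$ space, and $\psi=0$. This proves the last claim. □

The next lemma is a version of [11, Theorem 2] that needs no sub-Gaussian norm. It uses a self-normalization inequality as in [21]. We also use the matrix Chernoff bound [22]: for independent positive semi-definite $n\times n$ matrices $W_i$ with $\|W_i\|\le L^2$,

$$\mathbb P\Big(\big\|\textstyle\sum_iW_i\big\|\ge t\Big)\le n\exp(-t/L^2)\quad\text{whenever }t\ge8\big\|\textstyle\sum_i\mathbb EW_i\big\|.$$

**Lemma 2.** *Let $\mathbf a_1,\dots,\mathbf a_N$, $N\ge2$, be i.i.d. centered vectors in $\mathbb R^n$ with $|\mathbf a_i|\le L$ and covariance $\Sigma\preceq\lambda I+\Gamma$, where $\lambda>0$ and $\Gamma\succeq0$. If a random variable $\Pi$ takes at most $\exp(B)$ values, then*

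$$\Big\|\mathbb E\big[\textstyle\sum_i\mathbf a_i\mid\Pi\big]\Big\|_2^2\le C(B+1)\big(N\lambda+L^2\log(nN)\big)+2N\operatorname{Tr}\Gamma .$$

**Proof.** Let $P$ be the spectral projection of $\Sigma$ onto eigenvalues above $2\lambda$. Then

$$\operatorname{Tr}(\Sigma P)\le\lambda\operatorname{rank}P+\operatorname{Tr}\Gamma\le\tfrac12\operatorname{Tr}(\Sigma P)+\operatorname{Tr}\Gamma.$$

So the range of $P$ contributes at most $2N\operatorname{Tr}\Gamma$. Passing to its orthogonal complement, we may assume $\Sigma\preceq2\lambda I$.

Put $W=\sum_i(\mathbf a_i\mathbf a_i^\top+\Sigma)$. Since $\exp(t-t^2/2)\le1+t+t^2/2$ for all real $t$, every fixed $u$ satisfies

$$\mathbb E\exp\Big(\big\langle u,\textstyle\sum_i\mathbf a_i\big\rangle-\tfrac12u^\top Wu\Big)\le1.\tag{7}$$

Let $\bar{\mathbf a}=\mathbb E[\sum_i\mathbf a_i\mid\Pi]$ and $t_0=18N\lambda+L^2\log(nN^3)$. The Chernoff bound gives $\mathbb P(\|W\|>t_0)\le N^{-3}$. We always have $\|W\|\le2NL^2$ and $|\bar{\mathbf a}|\le NL$. Sum (7) over the possible values of $u=\bar{\mathbf a}/t_0$ and apply Jensen's inequality to obtain

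$$\frac{\mathbb E|\bar{\mathbf a}|^2}{t_0}\le B+\frac{\mathbb E[|\bar{\mathbf a}|^2\|W\|]}{2t_0^2}\le B+\frac{\mathbb E|\bar{\mathbf a}|^2}{2t_0}+\frac{L^4}{t_0^2}.$$

As $t_0\ge L^2$, this gives $\mathbb E|\bar{\mathbf a}|^2\le2t_0(B+1)$. □

**Lemma 3.** *Let $k<n\le d$, $M\ge1$ and $H\in\mathcal H_k$. There are unit vectors $v_1,\dots,v_M\in\mathbb R^n\subset\mathbb R^d$ such that the functions*

$$S_j(x,y)=H(\langle v_j,x\rangle,y)\,(x-\langle v_j,x\rangle v_j),\qquad S=(S_1,\dots,S_M)\in\mathbb R^{Md},$$

*satisfy $\iint SS^\top\gamma_d\,dx\,dy\preceq C_H(I+\Gamma)$. Here $C_H=\iint(H^2+(\partial_zH)^2)\gamma\,dz\,dy$, $\Gamma\succeq0$, and*

$$\operatorname{Tr}\Gamma\le C_kMd\left(n^{-1}+\sqrt{M/n^{k+1}}\right).$$

**Proof.** Put $p=k+1$. Draw the $v_j$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Let $G$ be their Gram matrix, and let $\circ$ denote entrywise products and powers.

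Expand $\langle v_i,v_j\rangle^p$ over $p$-tuples of coordinates. This gives $G^{\circ p}=G'+G''$, where $G'$ collects the tuples with distinct entries. We have $G''\succeq0$, $\operatorname{Tr}G''\le Mp^2/n$ and $G'_{jj}\le1$. For $i\ne j$, we have $\mathbb E(G'_{ij})^2\le p!/n^p$. So for some realization, the off-diagonal part $O$ of $G'$ obeys

$$\operatorname{Tr}|O|\le\sqrt M\,\|O\|_F\le M\sqrt{p!\,M/n^p},\qquad |O|:=(O^2)^{1/2}.$$

With $\Gamma_0=G''+|O|$, we get $G^{\circ p}\preceq I+\Gamma_0$. By the Schur product theorem,

$$G^{\circ l}\preceq I+\Gamma_0\circ G^{\circ(l-p)}\qquad(l\ge p),\tag{8}$$

and the last matrix is positive semi-definite with trace $\operatorname{Tr}\Gamma_0$.

Take $u=(u_1,\dots,u_M)\in\mathbb R^{Md}$, and let $u_j'$ be the projection of $u_j$ onto $v_j^\perp$. For fixed $y$, the field $U(x)=\sum_ju_j'H(\langle v_j,x\rangle,y)$ has zero divergence, and $\langle u,S\rangle=\langle x,U\rangle$. The Gaussian divergence identity [23, Proposition 1.3.1] states that

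$$\mathbb E(\langle X,U\rangle-\operatorname{div}U)^2=\mathbb E|U|^2+\mathbb E\operatorname{Tr}\big((\nabla U)^2\big).$$

Expand $H(\cdot,y)$ in orthonormal Hermite polynomials. Its coefficients $c_l(y)$ vanish for $l<p$, so

$$\mathbb E\langle u,S(X,y)\rangle^2\le\mathbb E|U|^2+\mathbb E\|\nabla U\|_F^2=\sum_{l\ge p}(l+1)c_l(y)^2\sum_{i,j}G_{ij}^l\langle u_i',u_j'\rangle .$$

Integrate in $y$, apply (8) tensored with $I_d$, and use $\sum_l(l+1)\int c_l^2\,dy=C_H$. This proves the claim with $\operatorname{Tr}\Gamma\le d\operatorname{Tr}\Gamma_0$. □

### 4.2. Bounds for the Pilot and One-Step Estimators

In all our protocols, each machine marks each of its samples independently with probability $1/\log N$ and reports the number of marks. Whatever the split, the marks are i.i.d. and independent of $D$. We condition on them and write $n_1,n_2$ for the numbers of marked and unmarked samples.

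The final output is projected onto the ball of radius $R$, so events of probability $O(N^{-2})$ are negligible. We may thus assume $n_1\asymp N/\log N$ and $n_2=(1-o(1))N$.

To cover both models, let $Y=\langle w,X\rangle+\omega e$ with $0<\omega\le1$ and $|w|\le R$. Let $P_d$ be the projection onto the first $d$ coordinates. The function $\Lambda(\tau)=\mathbb E[Z\tanh(\tau Z+\omega e)]$ satisfies $\Lambda(0)=0$ and $c\le\Lambda'\le1$ on $[0,R]$, uniformly in $\omega$. Define the pilot $v=F(U)$ by

$$U=\frac1{n_1}\sum_{\text{marked}}P_dx_i\tanh y_i,\qquad F(u)=\Lambda^{-1}(\min\{|u|,\Lambda(R)\})\frac u{|u|},\qquad F(0)=0.$$

**Lemma 4.** *We have $|v|\le R$ and $\mathbb E|v-w|^4\le C(d^2/n_1^2+|w-P_dw|^4)$. If $w=P_dw$, then also $\mathbb E\langle v,w-v\rangle^2\le C(1/n_1+d^2/n_1^2)$.*

**Proof.** Let $\bar u=\mathbb E[X\tanh Y]=\Lambda(|w|)w/|w|$. The map $F$ is Lipschitz and $F(\bar u)=w$. The first bound follows from $\mathbb E|U-\mathbb EU|^4\le Cd^2/n_1^2$ and $|\mathbb EU-\bar u|\le|w-P_dw|$.

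Now let $w=P_dw$, so that $\mathbb EU=\bar u$. The radial profile of $F$ is Lipschitz and vanishes at zero, so

$$\big||v|^2-|w|^2\big|\le C\big||U|^2-|\bar u|^2\big|\le C\big(|\langle\bar u,U-\bar u\rangle|+|U-\bar u|^2\big).$$

It remains to use $\mathbb E\langle\bar u,U-\bar u\rangle^2\le C/n_1$ and $2\langle v,v-w\rangle=|v|^2-|w|^2+|v-w|^2$. □

Return to model (2). Call a smooth function $\psi(t,y)$ *admissible* if it and each of its derivatives are bounded by a polynomial in $|t|$, uniformly in $y$. Put

$$c_\psi(\tau)=\mathbb E\,\partial_y\psi(\tau Z,Y_\tau),\qquad V_\psi(\tau)=\frac{\mathbb E\psi(\tau Z,Y_\tau)^2}{c_\psi(\tau)^2},$$

and $\Phi(v,w)=\mathbb E[X\psi(\langle v,X\rangle,\langle w,X\rangle+e)]$. The one-step estimator is

$$\hat w=v+\frac1{c_\psi(|v|)}\Big(\frac1{n_2}\sum_{\text{unmarked}}x_i\psi(\langle v,x_i\rangle,y_i)-\Phi(v,v)\Big).\tag{9}$$

**Proposition 1.** *Let $N=d^{\nu+o(1)}$ with $\nu>2$. Suppose that $\psi$ is selected, as a function of $v$, from a fixed finite admissible family so that $c_\psi(|v|)\ge c$ and $V_\psi(|v|)\le V$. Then $\mathbb E|\hat w-w|^2\le(V+o(1))d/N$ uniformly over $|w|\le R$.*

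**Proof.** Condition on $v$, which is independent of the unmarked samples. Put $u=w-v$ and $g(t)=\mathbb E\,\partial_y\psi(t,t+e)$. Taylor's formula, tested against unit vectors, and Gaussian integration by parts give

$$\begin{aligned}\Phi(v,w)-\Phi(v,v)&=\mathbb E[XX^\top g(\langle v,X\rangle)]u+O(|u|^2)\\&=c_\psi(|v|)u+\mathbb Eg''(|v|Z)\,\langle v,u\rangle v+O(|u|^2).\end{aligned}$$

So the squared conditional bias is at most $C(\langle v,u\rangle^2+|u|^4)$. Its expectation is $o(d/N)$ by Lemma 4.

The variable $\psi(\langle v,X\rangle,Y)$ depends on only two directions of $X$. Hence

$$\mathbb E[|X|^2\psi(\langle v,X\rangle,Y)^2]\le d\big(\mathbb E\psi(|v|Z,Y_{|v|})^2+C|u|\big)+C.$$

The conditional variance is therefore at most $(d/n_2)(V+C|u|+C/d)$, and $\mathbb E|u|\to0$. □

All transmitted quantities will be sums of monomials in $x_i$ of degree at most $k+1$, multiplied by bounded factors. For two rounds, take $k=0$ here. Round *each summand* to a multiple of $N^{-k-4}$. Each sum then needs $O(\log N)$ bits, except on the negligible event that one of the $Nd$ coordinates exceeds $N$ in absolute value.

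The rounded totals do not depend on the split, and the rounded pilot still depends only on marked samples. Rounding changes $U$ and the average in (9) by $O(N^{-2})$, so the bounds above remain valid.

### 4.3. Score Decomposition and the Lower Bound

**Proposition 2.** *Fix $\nu>2$, $k\ge0$, $0<\kappa\le1$ and $1<b<\min\{\nu,1+\kappa(k+1)\}$. Let $N=d^{\nu+o(1)}$. Let $\tau>0$, $A\ge1$, $T\ge1$ and $H\in\mathcal H_k$, with support in $[-T,T]^2$, possibly depend on $d$. Put*

$$q_*=\min\big\{q(u):|u|\le1+T+\tau(T+\sqrt{4\nu\log d})\big\}.$$

*Assume that $\tau$, $A$, $T$, $\|H\|_{C^1}$ and $1/q_*$ are at most $d^{o(1)}$. Define*

$$\mathcal W=\big\{\tau v+\theta:\ v\in\mathbb R^{\lceil d^\kappa\rceil},\ |v|=1,\ \theta\in[-A/\sqrt N,A/\sqrt N]^d\big\}.$$

*Then every one-round protocol in which machine 1 sends at most $d^b$ bits satisfies*

$$\sup_{w\in\mathcal W}\sup_{\text{splits}}\mathbb E|\hat w-w|^2\ge(1-o(1))\frac dN\left(\Delta(H,\tau)+\frac4A\right)^{-2}.$$

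**Proof.** We may assume that $\hat w$ is bounded. Choose $\delta>0$ with $b+\delta<\min\{\nu,1+\kappa(k+1)\}$, and put

$$M=\lceil d^{b-1+\delta}\rceil,\qquad\epsilon=A/\sqrt N,\qquad\beta=q_*/\log d.$$

Take $v_j$ and $S_j$ from Lemma 3 with $n=\lceil d^\kappa\rceil$. Then $\operatorname{Tr}\Gamma\le Md^{1-c}$ for large $d$.

*Step 1: the prior and the split.* Draw independently:

- an index $j^*$, uniform on $\{1,\dots,M\}$;
- a vector $\theta$ with i.i.d. coordinates of density $\epsilon^{-1}\cos^2(\pi t/(2\epsilon))$ on $[-\epsilon,\epsilon]$;
- a vector $\xi=(\xi_1,\dots,\xi_M)\sim N(0,\epsilon^2I_{Md})$.

Set $w=\tau v_{j^*}+\theta$ and $p_w(x,y)=\gamma_d(x)q(y-\langle w,x\rangle)$. Define

$$\mathcal G=\Big\{x:|x|^2\le2d,\ \max_j|\langle v_j,x\rangle|\le\sqrt{4\nu\log d}\Big\}.$$

Then $\mathbb P(X\notin\mathcal G)\le Cd^{-\nu}$. On $\mathcal G$ we have $|\langle\theta,x\rangle|\le\sqrt2\,\epsilon d\le d^{-c}$, because $\nu>2$. With $\Xi=\langle\xi,S(x,y)\rangle/\beta$, let

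$$Q_\xi(x,y)=\beta\gamma_d(x)\,\mathbf 1\{x\in\mathcal G,\ |y|\le T\}\,(2+\sin\Xi).$$

The definition of $q_*$ gives $Q_\xi\le3p_w/\log d$. Also,

$$\nabla_\xi Q_\xi=\gamma_d\mathbf 1_{\mathcal G}\cos(\Xi)\,S.\tag{10}$$

Send each sample independently to machine 1 with probability $Q_\xi/p_w$, and to machine 2 otherwise. A sample labeled by its machine has density $Q_\xi$ on label 1 and $p_w-Q_\xi$ on label 2. In particular, *the law of $D_1$ depends only on $\xi$*. It suffices to bound the risk averaged over this prior.

*Step 2: decomposition of the score.* Apply $\nabla_\theta+\nabla_{\xi_{j^*}}$ to the logarithm of the joint density of $\theta$, $\xi$ and the labeled samples. The result is

$$\mathbf s+\sum_{i=1}^N\mathbf a_{i,j^*}+\sum_{i=1}^N\mathbf b_i.$$

Here $\mathbf s$ is the prior score, $\mathbf a_{i,j}$ is the $j$-th block of $\mathbf a_i$, and, evaluated at sample $i$,

$$\mathbf a_i=\mathbf 1\{\text{label }1\}\frac{\nabla_\xi Q_\xi}{Q_\xi}-\iint\nabla_\xi Q_\xi,$$

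$$\mathbf b_i=\mathbf 1\{\text{label }2\}\frac{\nabla_wp_w-\nabla_{\xi_{j^*}}Q_\xi}{p_w-Q_\xi}+\iint\nabla_{\xi_{j^*}}Q_\xi .$$

The two integrals cancel in the score. They make $\mathbf a_i$ and $\mathbf b_i$ centered given $(j^*,\theta,\xi)$.

For fixed labeled data and seed, $\hat w$ does not depend on $(\theta,\xi)$. The prior vanishes on the boundary in $\theta$ and has Gaussian decay in $\xi$. Integrating by parts in each of the $d$ coordinates yields

$$d=\mathbb E\Big\langle\hat w-w,\ \mathbf s+\sum_i\mathbf a_{i,j^*}+\sum_i\mathbf b_i\Big\rangle .$$

Let $\mathcal F$ be generated by $j^*,\theta,\xi$, the seed, all labels, the samples with label 2, and the message of machine 1. Put $\bar{\mathbf a}=\mathbb E[\sum_i\mathbf a_i\mid\mathcal F]$. Since $\hat w-w$ is $\mathcal F$-measurable,

$$d\le\|\hat w-w\|_2\Big(\|\mathbf s\|_2+\|\bar{\mathbf a}_{j^*}\|_2+\sqrt N\|\mathbf b_1\|_2\Big).\tag{11}$$

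The first term satisfies

$$\|\mathbf s\|_2^2=(\pi^2+1)d/\epsilon^2\le16Nd/A^2.\tag{12}$$

*Step 3: the message of machine 1.* Given the generators of $\mathcal F$ other than the message, $D_1$ consists of $|D_1|$ independent draws from $Q_\xi/\iint Q_\xi$. Hence

$$\bar{\mathbf a}=\mathbb E\Big[\sum_i\mathbf a_i\ \Big|\ \xi,\text{ seed},\ \Pi\Big],\qquad\Pi=(|D_1|,\text{message}).$$

This vector is independent of $j^*$, so $\|\bar{\mathbf a}_{j^*}\|_2^2=\|\bar{\mathbf a}\|_2^2/M$.

Given $\xi$ and the seed, the $\mathbf a_i$ are i.i.d. On its support, $Q_\xi\ge\beta\gamma_d$. By (10) and Lemma 3, $|\mathbf a_i|^2\le Md^{1+o(1)}$, and the conditional covariance is at most $(C_H/\beta)(I+\Gamma)$, where $C_H/\beta\le d^{o(1)}$. Lemma 2, applied conditionally, gives

$$\|\bar{\mathbf a}_{j^*}\|_2^2\le\frac{d^{o(1)}}M\Big(d^b(N+Md)+N\operatorname{Tr}\Gamma\Big)\le Nd^{1-c}.\tag{13}$$

The last step uses $d^b/M\le d^{1-\delta}$ and $b<\nu$.

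*Step 4: the data of machine 2.* Let $(X,Y)$ have density $p_w$. By (10) and $Q_\xi\le3p_w/\log d$,

$$\|\mathbf b_1\|_2\le(1+o(1))\left\|X\ell(e)-\mathbf 1_{\mathcal G}\cos(\Xi)\frac{S_{j^*}(X,Y)}{q(e)}\right\|_2.\tag{14}$$

Put $Z=\langle v_{j^*},X\rangle$ and $\zeta=\ell(e)-H(Z,\tau Z+e)/q(e)$. We compare the vector in (14) with $X\zeta$. Wherever they differ, $|e|\le1+T+\tau T$, so $q(e)\ge q_*$. Since $Y=\tau Z+e+\langle\theta,X\rangle$ and $|1-\cos\Xi|\le|\Xi|$, their distance is at most

$$d^{o(1)}\Big(|X|\mathbf 1_{\mathcal G^c}+\sqrt d\,\mathbf 1_{\mathcal G}\big(|\langle\theta,X\rangle|+|\Xi|\big)+1\Big).$$

The vector $\xi$ is independent of $(X,Y)$, so

$$\mathbb E[\mathbf 1_{\mathcal G}\Xi^2]\le2Md\,\epsilon^2\|H\|_\infty^2/\beta^2\le d^{b+\delta-\nu+o(1)}.$$

Thus the distance has $L^2$ norm at most $d^{1/2-c}$. Furthermore,

$$\mathbb E[|X|^2\zeta^2]=(d-1)\Delta(H,\tau)^2+\mathbb E[Z^2\zeta^2]\le d\,\Delta(H,\tau)^2+d^{o(1)}.$$

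It follows that

$$\|\mathbf b_1\|_2\le(1+o(1))\sqrt d\,\big(\Delta(H,\tau)+d^{-c}\big).\tag{15}$$

Insert (12), (13) and (15) into (11), and note that $d^{-c}=o(1/A)$. □

When $H=0$, all $\mathbf a_i$ vanish and no restriction on the estimator is needed. The argument is then the usual van Trees bound for pooled data, with $\Delta=\sqrt{\mathcal I}$.

### 4.4. Proofs

**Proof of Theorem 1.** For the lower bound, fix $H\in\mathcal H_k$, $A\ge1$ and $0<\tau<R$. By (3), $1/q_*\le d^{o(1)}$. Also, $\mathcal W$ lies in the ball of radius $R$ for large $d$. Apply Proposition 2 with $\kappa=1$. Then let $A\to\infty$ and $\tau\uparrow R$, using the continuity of $\Delta(H,\cdot)$. Optimizing over $H$ by Lemma 1 gives $\liminf(N/d)\mathcal R_1\ge1/\mathcal J_k(R)$.

For the upper bound, fix $V>1/\mathcal J_k(R)$. Lemma 1 provides $\psi(t,y)=\sum_{j\le k}t^jg_j(y)$ with $g_j\in C_c^\infty$, $c_\psi(R)=1$ and $V_\psi(R)<V$. For $0\le\tau\le R$, put

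$$\psi_\tau(t,y)=\mathbb E\,\psi\big(t+\sqrt{R^2-\tau^2}\,Z,\ y+\sqrt{R^2-\tau^2}\,Z\big).$$

This is a polynomial of degree at most $k$ in $t$, whose coefficients are Schwartz functions of $y$. We have $c_{\psi_\tau}(\tau)=1$, and Jensen's inequality gives $V_{\psi_\tau}(\tau)<V$. By continuity and compactness, there is a finite family of these functions such that, at each point of $[0,R]$, some member has $c_\psi\ge1/2$ and $V_\psi\le V$.

Each machine sends its contribution to $U$. It also sends the sums, over its unmarked samples, of every monomial in $x_i$ of degree at most $k+1$ multiplied by $g(y_i)$, for every coefficient function $g$ in the family. This takes $O(d^{k+1}\log N)\le B$ bits. The server computes $v$, selects $\psi$, and evaluates (9) from these sums. Proposition 1 gives $\limsup(N/d)\mathcal R_1\le V$. The remaining assertions are in Lemma 1. □

**Proof of the equal-size claim in Remark 1.** Only the lower bound needs proof. Route the last $\lfloor N/\log d\rfloor$ samples using $Q_0$ instead of $Q_\xi$, and call those with label 1 the *reserve*. Since $\iint Q_0\ge d^{-o(1)}$, the reserve has at least $N/m$ points except with exponentially small probability. On that exceptional event replace $\hat w$ by zero, which changes the bounded risk negligibly.

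Add reserve points to the other label-1 samples until their number is a multiple of $N/m$, and divide this set among machines. Divide all remaining samples among the other machines. The first group sends at most $d^{b+\mu+o(1)}$ bits and plays the role of machine 1.

Include the last $\lfloor N/\log d\rfloor$ labeled samples in $\mathcal F$. Their total score has second moment $O(Nd/\log d)$, which is negligible in (11) for fixed $A$. The reserve is independent of $(j^*,\theta,\xi)$ and of the earlier samples, so Step 3 treats it as part of the seed. The proof then applies with $b$ replaced by a number slightly above $b+\mu$. □

**Proof of Corollary 1.** (a) For smooth $\psi=g_0(Y_R)$, (6) gives $\mathbb E[\psi Z]=R\,\mathbb E[\psi\ell(e)]$. Apply Bessel's inequality to the orthogonal variables $Z$ and $\ell(e)$.

(b) Square-integrable polynomials in $e=Y_\tau-\tau Z$ of degree at most $k$ belong to $\mathcal V_k(\tau)$. Hence $\mathcal J_k(\tau)\ge\mathcal I_k$.

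The duality argument of Lemma 1, in one variable, gives $\mathcal I_k=\inf_h\|\ell(e)-h(e)/q(e)\|_2^2$. Here $h\in C_c^1(\mathbb R)$ ranges over the functions with $\int h(u)u^j\,du=0$ for $0\le j\le k$. For such $h$ and $L\ge1$, the function

$$H(z,y)=h(y-\tau z)\,\chi\Big(\frac y{\tau L}\Big)\frac{\gamma(y/\tau)}{\gamma(z)}\tag{16}$$

belongs to $\mathcal H_k$. As $\tau\to\infty$, $H(Z,Y_\tau)/q(e)$ converges boundedly to $\chi(Z/L)h(e)/q(e)$. Letting $L\to\infty$ and optimizing over $h$ gives $\limsup\mathcal J_k(\tau)\le\mathcal I_k$.

In both special cases, the polynomials allowed in $\mathcal I_k$ are exactly the affine ones. Since $\mathbb E\ell(e)=0$ and $\mathbb E[e\ell(e)]=1$, we get $\mathcal I_k=1/\operatorname{Var}(e)$.

(c) For $\psi=e\chi(Y_\tau/\tau)\in\mathcal V_1(\tau)$, we have $\mathbb E\psi^2\le C\tau^{2-\alpha}$. By (6) and dominated convergence, $\mathbb E[\psi\ell(e)]\to\mathbb E\chi(Z)>0$. So $\mathcal J_k(\tau)\ge c\tau^{\alpha-2}$ for large $\tau$.

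Conversely, let $\tau\ge1$ and take $\psi$ as in (6). Put

$$n(y)^2=\int\psi(z,y)^2(1+|z|)^{-1-\alpha}\gamma(z)\,dz,\qquad W(y)=(\tau+|y|)^{-1-\alpha}.$$

The inequality $1+|y-\tau z|\le(\tau+|y|)(1+|z|)$ gives $\mathbb E\psi^2\ge c\int n^2W$. Equivalence of norms on polynomials gives $|\partial_z\psi|\le Cn(y)(1+|z|)^k$. Moreover,

$$\int(1+|z|)^k\gamma(z)q(y-\tau z)\,dz\le C\tau^\alpha W(y).$$

For $|y|\le\tau$ this follows from $\int q(y-\tau z)dz=1/\tau$. For $|y|>\tau$, split the integral at $|z|=|y|/(2\tau)$, and use the decay of $q$ inside and of $\gamma$ outside.

Since $\int W\le C\tau^{-\alpha}$, the Cauchy–Schwarz inequality yields $\mathbb E|\partial_z\psi|\le C\tau^{\alpha/2}\|\psi\|_2$. Now (6) gives $\mathcal J_k(\tau)\le C\tau^{\alpha-2}$. □

**Proof of Theorem 2.** After the first round, the server broadcasts the totals defining $U$, so every machine knows $v$. In the second round, each machine sends its $d$ sums in (9), with $\psi(t,y)=g(y-t)$. Then $\Phi(v,v)=0$ and $V_\psi=\mathbb Eg(e)^2/(\mathbb Eg'(e))^2$.

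For $g=\phi_\sigma'$, (9) is the step (1) on the unmarked samples with $\eta=1/\mathbb E\phi_\sigma''(e)$. Proposition 1 gives the constant $V(\sigma)$.

Taking instead $g\in C_c^\infty$ close to $\ell$ in $L^2(q)$ makes $V_\psi$ arbitrarily close to $1/\mathcal I$. The pooled-data bound after Proposition 2 shows that this is optimal. □

**Proof of Theorem 3.** The source condition says that $f_\rho=\langle w,\cdot\rangle$ with $\sum_ll^{2r/s}w_l^2\le1$.

(a) Let $d=\lceil(N/\omega^2)^{s/(2r+s)}\rceil$. Then $|w-P_dw|^2\le\mathcal E_N\asymp\omega^2d/N$ and $d\le N^{1/2-c}$. Fix $\sigma_0$ with $c_0=\mathbb E\phi''_{\sigma_0}(e)>0$, which holds for all large $\sigma_0$. Put $\sigma=\sigma_0\omega$, take the pilot with $R=1$, and set

$$\hat w=v-\frac1{c_0n_2}\sum_{\text{unmarked}}\phi_\sigma'(\langle v,x_i\rangle-y_i)P_dx_i .$$

With $u=w-v$, Gaussian integration by parts shows that the conditional mean of $\hat w$ is

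$$v+c_0^{-1}\,\mathbb E\phi_{\sigma_0}''(e+|u|Z/\omega)\,P_du.$$

The conditional bias is thus at most $|w-P_dw|+C|u|^2/\omega$. As $|\phi_\sigma'|\le\sigma$, the conditional variance is at most $C\omega^2d/N$. Lemma 4 and $\omega^4\ge N^{-1/2}$ give

$$\frac{\mathbb E|u|^4}{\omega^2}\le C\mathcal E_N\Big(\frac{d\log^2N}{N\omega^4}+\frac{\mathcal E_N}{\omega^2}\Big)=o(\mathcal E_N).$$

This proves the upper bound. Its optimality is shown at the end of the proof.

(b) We first construct, for fixed $k$ and large $L$, a function $H\in\mathcal H_k$ with

$$\Delta(H,L^3)\le CL^{-c},\qquad T+\|H\|_{C^1}\le L^C.\tag{17}$$

Choose $\vartheta_0,\dots,\vartheta_k\in C_c^\infty(-2,2)$ with $\int\vartheta_j(t)t^i\,dt=\mathbf 1\{i=j\}$ for $0\le i\le k$. Define

$$h(u)=-\big(q(u)\chi(u/L)\big)'-L^{-2}\sum_{j=1}^kj\,\mathbb E\big[\chi(e/L)(e/L)^{j-1}\big]\vartheta_j(u/L).$$

Integration by parts shows that the moments of $h$ up to order $k$ vanish. The assumptions on $q$ give

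$$\|\ell(e)-h(e)/q(e)\|_2^2\le C(L^{-\alpha}+L^{\alpha-2}).$$

Define $H$ by (16) with $\tau=L^3$. On its support, $|z-y/\tau|\le2L^{-2}$ and $|y/\tau|\le2L$, so $\gamma(y/\tau)/\gamma(z)=1+O(1/L)$. Where $h(y-\tau z)\ne0$ and $|z|\le L-1$, the cutoff in (16) equals one. Since $Z$ and $e$ are independent, $\|(H(Z,Y_\tau)-h(e))/q(e)\|_2\le C/L$. This gives the first bound in (17), and the second is immediate from (16).

Let $\varrho_N$ be the one-round minimax error with $N^{1-\delta}$ bits, divided by $\mathcal E_N$. If (b) fails, then $\varrho_N\le N^{o(1)}$ along a subsequence. Along it, set

$$A=(2+\varrho_N)\log N,\qquad d=\Big\lfloor\Big(\frac N{4A^2\omega^2}\Big)^{s/(2r+s)}\Big\rfloor .$$

Then $A=N^{o(1)}$ and $N=d^{\nu+o(1)}$, where $\nu=(2r+s)/((1+2a)s)>2$. Fix, in this order, $b\in(1,\nu)$ with $b>(1-\delta)\nu$, then $\kappa\in(0,1]$ with $\kappa r/s<a\nu$, and then $k$ with $1+\kappa(k+1)>b$.

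Take $L$ to be a sufficiently large fixed power of $A$, and $\tau=L^3$. By (17), $\Delta(H,\tau)\le1/A$. Since $q$ has polynomial tails, all hypotheses of Proposition 2 hold. For $w'\in\mathcal W$ and large $N$,

$$\Big(\sum_ll^{2r/s}(w_l')^2\Big)^{1/2}\le\tau\lceil d^\kappa\rceil^{r/s}+\frac{A\,d^{r/s+1/2}}{\sqrt N}\le\frac1\omega .$$

So $w=\omega w'$ satisfies the source condition, and $Y/\omega=\langle w',X\rangle+e$. The coordinates beyond $d$ can be simulated from the seed, and projecting an estimator onto the span of the first $d$ coordinates does not increase its error. Proposition 2 therefore gives

$$\varrho_N\ge c\,\frac{\omega^2dA^2}{N\mathcal E_N}\ge cA^{4r/(2r+s)}\ge c(2+\varrho_N)\log N,$$

a contradiction. This proves (b).

The same embedding with $H=0$ and $A=\tau=1$ gives the lower bound $c\,\mathcal E_N$ for pooled data, which completes (a). □

## References

1. Zhang, Y.; Duchi, J.; Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* **2015**, *16*, 3299–3340.
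2. Lin, S.B.; Zhou, D.X. Distributed kernel-based gradient descent algorithms. *Constr. Approx.* **2018**, *47*, 249–276.
3. Hu, T.; Wu, Q.; Zhou, D.X. Distributed kernel gradient descent algorithm for minimum error entropy principle. *Appl. Comput. Harmon. Anal.* **2020**, *49*, 229–256.
4. Liu, W.; Pokharel, P.P.; Principe, J.C. Correntropy: Properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Process.* **2007**, *55*, 5286–5298.
5. Feng, Y.; Huang, X.; Shi, L.; Yang, Y.; Suykens, J.A.K. Learning with the maximum correntropy criterion induced losses for regression. *J. Mach. Learn. Res.* **2015**, *16*, 993–1034.
6. Xie, F.; Hu, T.; Wang, S.; Wang, B. Maximum correntropy criterion with distributed method. *Mathematics* **2022**, *10*, 304.
7. Kagan, A.M. Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments. *Probl. Inf. Transm.* **1976**, *12*, 98–115.
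8. Stam, A.J. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control* **1959**, *2*, 101–112.
9. Meng, J.Y.; Mao, Y.; Guo, Z.C. Generalization analysis of distributed kernel-based robust gradient descent algorithms. *arXiv* **2026**, arXiv:2609.11712.
10. Duchi, J.C.; Jordan, M.I.; Wainwright, M.J.; Zhang, Y. Optimality guarantees for distributed statistical estimation. *arXiv* **2014**, arXiv:1405.0782.
11. Barnes, L.P.; Han, Y.; Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *arXiv* **2019**, arXiv:1902.02890.
12. Arjevani, Y.; Shamir, O. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems 28*, 2015.
13. Vempala, S.S.; Wang, R.; Woodruff, D.P. The communication complexity of optimization. In *Proceedings of SODA*, 2020; arXiv:1906.05832.
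14. Li, Y.; Wang, R.; Woodruff, D.P. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.* **2021**, *50*, 1287–1335.
15. Huggins, J.H.; Adams, R.P.; Broderick, T. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Advances in Neural Information Processing Systems 30*, 2017.
16. Bickel, P.J. One-step Huber estimates in the linear model. *J. Am. Stat. Assoc.* **1975**, *70*, 428–434.
17. Pan, R.; Ren, T.; Guo, B.; Li, F.; Li, G.; Wang, H. A note on distributed quantile regression by pilot sampling and one-step updating. *J. Bus. Econ. Stat.* **2022**, *40*, 1691–1700.
18. Brillinger, D.R. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*; Wadsworth: Belmont, CA, USA, 1983; pp. 97–114.
19. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
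20. Diakonikolas, I.; Kane, D.M.; Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*, 2017; pp. 73–84.
21. Bercu, B.; Touati, A. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **2008**, *18*, 1848–1869.
22. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
23. Nualart, D. *The Malliavin Calculus and Related Topics*, 2nd ed.; Springer: Berlin, Germany, 2006.
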